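\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\pf}{\noindent{\bf Proof: }}

\title{\textbf{Rigidity of Monic Determinantal Representations of Powers of Quadratic Polynomials}}
\author{Claude}
\date{Autonomous unpublished manuscript}

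\begin{document}
\maketitle

\begin{abstract}
Let $f(x)=x^TAx+b^Tx+1$, where $A$ is negative semidefinite of rank $r\geq1$. Composition formulas for sums of squares give monic determinantal representations (MDRs) of the powers $f^k$ by block arrow matrices. We ask whether $f^k$ has any other MDR, of any size. We prove that it has another Hermitian MDR if and only if $b$ lies in the range of $A$, $3\leq r\leq 2k+2$ and $(r,k)\neq(4,1)$. We also prove that it has no other symmetric MDR if $r\geq k+5$, and that the constant $5$ cannot be lowered. Above these thresholds the equivalence classes of MDRs form an explicit spectrahedron modulo a compact group, and the least size of a symmetric MDR of $f^k$ is $k+r*k$, where $r*k$ is the Hurwitz number. For $k=1$ and $r\geq3$ we list the Hermitian MDRs of all sizes.
\end{abstract}

\section{Introduction}

This paper is about the set of all monic Hermitian or symmetric determinantal representations (MDRs) of a quadratic polynomial $f(x)=x^TAx+b^Tx+1$ and of its powers $f^k$. No bound is placed on the size of the matrices. When $A$ is negative semidefinite, a Schur complement produces MDRs in the shape of a block arrow. We ask when this construction accounts for every MDR.

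An MDR of a power of $f$ describes the convex region bounded by $f=0$ by a linear matrix inequality (LMI). Dey and Pillai \cite{DP} characterized the quadratics which have an MDR, and showed that the MDRs of size $2$ fall into at most two unitary equivalence classes. Netzer and Thom \cite{NT} described the MDRs of $f^k$ of size $2k$ by means of Clifford algebras. If $A$ is not negative semidefinite, every MDR of $f^k$ is a trivial extension of one of that size \cite[Theorem 2.7, Remark 2.8]{NT}. If $A$ is negative semidefinite, larger MDRs occur, and we know of no classification of them. For their size there are lower bounds \cite{NT,Kum}, and Li and Shu \cite{LS} recently showed that a symmetric LMI for the ball in $\R^r$ has size at least $r$. The closest structural result comes from differential geometry. The shape operators of a focal submanifold of an isoparametric hypersurface with four principal curvatures give a symmetric MDR of $(1-x_1^2-\dots-x_r^2)^k$ \cite{OT}. In classifying these hypersurfaces, Cecil, Chi and Jensen \cite{CCJ} established a counterpart of the arrow form, in a range which reads $r\geq2k$ in our notation. Their result concerns the matrices which come from such a hypersurface.

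In this paper we treat arbitrary MDRs. Let $A$ be negative semidefinite of rank $r$. We show that every Hermitian MDR of $f^k$ is an arrow if $r\geq2k+3$, and we determine exactly when other Hermitian MDRs exist. We show that every symmetric MDR is an arrow if $r\geq k+5$, and that this fails for $(r,k)=(10,6)$ [Theorem \ref{main}]. As consequences we obtain the equivalence classes of MDRs, and we identify the least size of a symmetric MDR with the answer to Hurwitz's problem on sums of squares [Section \ref{classes}]. For $k=1$ and $r\geq3$, the Hermitian classes form a ball of dimension $\binom r2$, together with four further classes when $r=3$ and $b$ is in the range of $A$.

\section{Preliminaries}

Let $\F$ be $\C$ or $\R$. An \textit{MDR of size $m$} of $p\in\R[x_1,\dots,x_n]$ is a matrix polynomial $I+L(x)$ with determinant $p$, where $L(x)=x_1L_1+\dots+x_nL_n$ and $L_j=L_j^*\in\F^{m\times m}$. As in \cite{DP}, we call it an MHDR if $\F=\C$ and an MSDR if $\F=\R$. Two MHDRs (MSDRs) are \textit{equivalent} if they are conjugate by a unitary (orthogonal) matrix. An MDR is \textit{reduced} if the $L_j$ have no common kernel. Every MDR is equivalent to the direct sum of a reduced one and an identity matrix. The nonzero eigenvalues of $L(x)$ are the numbers $-1/t$, where $t$ runs through the roots of $p(tx)$ with their multiplicities \cite[Proposition 2.1]{NT}.

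Throughout, $f(x)=x^TAx+b^Tx+1$ with $A\preceq0$ and $r=\rank A\geq1$, and $k\geq1$.

\begin{definition}
An MDR of $f^k$ is an \textit{arrow} if it is equivalent to
\begin{equation}\label{arrow}
\mat{I&C(x)\\C(x)^*&(1+b^Tx)I_k},\qquad\text{where } C(x)^*C(x)=-(x^TAx)I_k
\end{equation}
and $C(x)$ is linear in $x$.
\end{definition}

The matrix (\ref{arrow}) does have determinant $f^k$. For $k=1$ it is the construction used in \cite{DP}. We call a subspace $\T\subseteq\F^m$ \textit{isotropic} if $\ip{L(x)\tau}{\tau'}=0$ for all $x$ and all $\tau,\tau'\in\T$.

\begin{lemma}\label{isotropic}
An MDR of $f^k$ is an arrow if and only if it has an isotropic subspace of codimension $k$.
\end{lemma}
\pf Necessity is clear. Conversely, in a suitable orthonormal basis $L=\mat{0&C\\C^*&B}$ with $B$ of order $k$. Let $x^TAx<0$. Then $f(tx)$ has two distinct real roots $t$, and at each of them $I+tL(x)$ has a kernel of dimension $k$. So the Schur complement $I_k+tB(x)-t^2C(x)^*C(x)$ vanishes at both roots, and therefore equals $f(tx)I_k$. Such $x$ are dense, which gives (\ref{arrow}). \qed

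\medskip
The next proposition reduces our question to a single polynomial.

\begin{proposition}\label{reduction}
If $b\notin\im A$, then every MDR of $f^k$ is an arrow. If $b\in\im A$, then the equivalence classes of MDRs of $f^k$ are in bijection with those of $(1-x_1^2-\dots-x_r^2)^k$. The bijection preserves the size and the properties of being reduced and of being an arrow.
\end{proposition}
\pf If $b\notin\im A$, choose $v\in\ker A$ with $b^Tv=1$. Then $f(x+tv)=f(x)+t$, so $L(v)$ is an orthogonal projector of rank $k$. Let $S(x)$ be the compression of $L(x)$ to $\ker L(v)$. The coefficient of $t^k$ in $\det(I+L(x)+tL(v))=(f(x)+t)^k$ gives $\det(I+S(x))=1$ for all $x$. Hence $S=0$, and Lemma \ref{isotropic} applies.

If $b\in\im A$, then $f(tv)=1$ and so $L(v)=0$ for $v\in\ker A$. We may thus assume that $n=r$ and that $\{f>0\}$ is an ellipsoid. Consider the self-adjoint affine matrix polynomials whose determinant is a positive multiple of $f^k$ and which are positive definite at one point of this ellipsoid, hence at all of them. Each is congruent to a monic one, and a congruence between monic ones is an equivalence. So their congruence classes are the equivalence classes of MDRs. This description is invariant under affine changes of variables, and one such change takes the ellipsoid to the unit ball. Both congruences and affine changes respect the common kernel and the isotropic subspaces of the linear part. \qed

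\section{Monic Determinantal Representations of Powers of $1-\|x\|^2$}

We call $L$ a \textit{spherical pencil of multiplicity $k$} if $\det(I+L(x))=(1-\|x\|^2)^k$ on $\R^r$. This means that for $x\neq0$ the nonzero eigenvalues of $L(x)$ are $\pm\|x\|$, each with multiplicity $k$. In particular $L(x)^3=\|x\|^2L(x)$. Writing $X=L(x)$ and $Y=L(y)$ and polarizing, we obtain two identities familiar from \cite{OT}:
\begin{align}
X^2Y+XYX+YX^2&=\|x\|^2Y+2\ip xyX,\label{xxy}\\
Y^2X+YXY+XY^2&=\|y\|^2X+2\ip xyY.\label{xyy}
\end{align}

\subsection{Spherical pencils which are not arrows}

If $L$ is an arrow, then $C(x)$ is injective for $x\neq0$, so all the kernels $\ker L(x)$, $x\neq0$, lie in one isotropic subspace. The following pencils violate this condition. They come from classical exterior algebra, and the first is among the spaces of creation operators studied in \cite{NR}.

\begin{example}\label{exterior}
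Let $k\geq2$. For $x\in\F^{k+1}$ define $E(x):\F^{k+1}\to\Lambda^2\F^{k+1}$ by $E(x)v=x\wedge v$, and put
\[
L(x)=\mat{0&E(x)\\E(x)^*&0}.
\]
Since $E(x)^*E(x)=\|x\|^2I-xx^*$, this is a spherical pencil of multiplicity $k$. It has $2k+2$ real variables if $\F=\C$, and $k+1$ if $\F=\R$. We have
\[
e_1\in\ker L(e_1),\qquad e_2\wedge e_1\in\ker L(e_3),\qquad \ip{L(e_2)e_1}{e_2\wedge e_1}=1.
\]
So the restriction of $L$ to any real subspace of variables containing $e_1,e_2,e_3$ is not an arrow.
\end{example}

\begin{example}\label{ten}
Regard $\C^5$ and $\Lambda^2\C^5$ as real Euclidean spaces, identify $\Lambda^5\C^5$ with $\C$, and define a symmetric pencil by
\[
\ip{L(x)\alpha}{\beta}=\operatorname{Re}(x\wedge\alpha\wedge\beta).
\]
The operator $L(e_5)$ vanishes on $e_5\wedge\C^4$. On $\Lambda^2\C^4$ it is the antilinear Hodge star, an involution whose eigenspaces have real dimension $6$. As $SU(5)$ is transitive on the unit sphere, $L$ is spherical with $(r,k)=(10,6)$. It is not an arrow, since $L(e_5)$ pairs $e_1\wedge e_2\in\ker L(e_1)$ nontrivially with $e_3\wedge e_4\in\ker L(e_3)$.
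\end{example}

\subsection{An arrow form on a subspace of the variables}\label{block}

In this subsection and the next two, $L$ is a symmetric spherical pencil of multiplicity $\kappa$ on a real Euclidean space $V$, and $r\geq\kappa+3$. A Hermitian pencil of multiplicity $k$ is included by taking $V=\C^m$ with the real part of the inner product, and $\kappa=2k$.

We first show that $L$ is an arrow on a subspace of the variables of dimension $r-\kappa$. We then show that the obstruction to extending this form to all variables commutes with a Clifford algebra, and that this forces it to vanish.

\begin{lemma}\label{generic}
There is a vector $z\in V$ such that $W=\{L(y)z:y\in\R^r\}$ has dimension $\kappa$ and the following holds. Put $\T=W^\perp$ and $N=\{x:L(x)z=0\}$, so that $\dim N=r-\kappa$. Then $z\in\T$, and with respect to $V=\T\oplus W$,
\[
L(x)=\mat{0&C(x)\\C(x)^T&0},\qquad C(x)^TC(x)=\|x\|^2I\qquad(x\in N).
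\]
\end{lemma}
\pf Let $\mathcal K=\bigcup_{x\neq0}\ker L(x)$. Choose $z\in\mathcal K$ for which $j=\dim W$ is maximal, and let $x\in N$ be a unit vector. Applying (\ref{xxy}) to $z$ shows that $X^2$ is the identity on $W$. In particular $W\perp\ker X$. Applying (\ref{xyy}) to $z$ and pairing with $z$ gives $\ip{XYz}{Yz}=0$ for all $y$. Hence $W$, $XW$ and $\ker X$ are mutually orthogonal, and
\[
\T_x:=\{\tau\in V:X\tau\in W\}=XW\oplus\ker X.
\]

We claim that $\T_x$ does not depend on $x$. Let $\tau\in\T_x$, say $X\tau=-Yz$. Then $L(x+ty)(z+t\tau)=t^2Y\tau$, so
\[
z(t)=\Big(I-\frac{L(x+ty)^2}{\|x+ty\|^2}\Big)(z+t\tau)=z+t\tau+O(t^2)
\]
is a curve in $\mathcal K$. The linear maps $x'\mapsto L(x')z(t)$ have rank at most $j$, with equality at $t=0$. By the usual description of the tangent space to the matrices of rank $j$, their derivative at $t=0$ sends the kernel $N$ into the image $W$. Thus $L(x')\tau\in W$ for all $x'\in N$, as claimed.

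It follows that $\T_x\oplus W$ and its orthogonal complement $V'$ are invariant under $L(N)$. For each unit $x\in N$, the restriction of $X$ to $V'$ is an involution whose two eigenspaces have dimension $\kappa-j$. Suppose that $j<\kappa$. Fix a unit vector $e\in N$ and $0\neq v\in V'$ with $L(e)v=v$. For $x\in N\cap e^\perp$, the operator $L(x)$ anticommutes with $L(e)$ on $V'$. So $x\mapsto L(x)v$ embeds $N\cap e^\perp$ in the $(-1)$-eigenspace of $L(e)$ in $V'$. This gives $r-j-1\leq\kappa-j$, a contradiction. Therefore $j=\kappa$, $V'=0$ and $\T_x=W^\perp$. \qed

\medskip
For $u\in W$ there is a unique $y\in N^\perp$ with $L(y)z=u$. For this $y$ and for $x\in N$ we write
\[
Y=\mat{S_u&G_u\\G_u^T&P_u},\qquad R_u=\|y\|^2I-P_u^2-G_u^TG_u,\qquad \Theta_u(x)=S_uC(x)+C(x)P_u.
\]
The blocks of $Y$ are linear in $u$. By Lemma \ref{isotropic}, our aim is to prove that $S_u=0$ for all $u$.

\begin{lemma}\label{identities}
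For all $u\in W$ and $x\in N$,
\begin{enumerate}
\item[(a)] $C(x)^T\Theta_u(x)=0$;
\item[(b)] $S_u\Theta_u(x)=C(x)R_u$;
\item[(c)] $\Theta_u(x)u=0$;
\item[(d)] $\|x\|^2S_u\zeta=C(x)\Theta_u(x)^T\zeta$ for every $\zeta\in\ker C(x)^T$.
\end{enumerate}
\end{lemma}
\pf We may take $\|x\|=1$, and we omit $u$ and $x$ from the notation. Since $x\perp y$, the blocks of (\ref{xxy}) give
\[
C^TSC=-P,\qquad C^TG+G^TC=0,\qquad S=CC^TS+CPC^T+SCC^T.
\]
The first equation is (a), and the third gives (d). The upper right block of (\ref{xyy}) is
\[
S^2C+SCP+G(G^TC+C^TG)+C(P^2+G^TG)=\|y\|^2C,
\]
which is (b). Applying (\ref{xyy}) to $z$ gives $YXu+XYu=0$, whose component in $\T$ is (c). \qed

\begin{lemma}\label{key}
The subspace $D_u=\{v\in W:C(x)v\in\im S_u\}$ is the same for all nonzero $x\in N$, and it is orthogonal to $u$.
\end{lemma}
\pf Again let $\|x\|=1$. From $SC=\Theta-CP$ and $S\Theta=CR$ we get by induction $S^jC=CM_j+\Theta M_j'$, with $M_j,M_j'$ independent of $x$. By (a), $C^TS^jC=M_j$. The orthogonal projector $\Pi$ onto $\ker S$ is a polynomial in $S$. Hence $D_u=\ker(C^T\Pi C)$ is independent of $x$.

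Now let $Cv=S\tau$, and write $\tau=Cw+\zeta$ with $C^T\zeta=0$. By (d),
\[
Cv=\Theta w+C(\Theta^T\zeta-Pw).
\]
So (a) gives $\Theta w=0$ and $v=\Theta^T\zeta-Pw$. By (b) we have $Rw=0$, hence $\|Yw\|=\|y\|\|w\|$. As $\|y\|^2I-Y^2\succeq0$, it follows that $Y^2w=\|y\|^2w$. Using (c), we find
\[
\ip vu=-\ip{Pw}{u}=-\ip{Yw}{Yz}=-\|y\|^2\ip wz=0,
\]
because $w\in W$ and $z\in\T$. \qed

\subsection{A Clifford algebra commuting with the matrices $S_u$}

The following lemma is where three dimensions of $N$ are needed.

\begin{lemma}\label{three}
Let $N'\subseteq N$ have dimension $3$, and let $W'\subseteq W$ be a subspace such that $C(x)W'$ is the same for all nonzero $x\in N'$. If $\Xi:W\to W'$ is linear and $\Xi u\in D_u$ for all $u$, then $\Xi=0$.
\end{lemma}
\pf Take an orthonormal basis $e_0,e_1,e_2$ of $N'$. For $j=1,2$ define $K_j:W'\to W'$ by $C(e_j)v=C(e_0)K_jv$. Polarizing $C(x)^TC(x)=\|x\|^2I$ shows that $K_1,K_2$ are orthogonal and skew-symmetric, and that they anticommute. Extend them by zero on the orthogonal complement of $W'$ in $W$.

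By the first part of Lemma \ref{key}, each $K_j$ preserves $W'\cap D_u$. By the second part, $\Xi$, $K_1\Xi$, $K_2\Xi$ and $K_1K_2\Xi$ are therefore skew-symmetric. Since $K_1$, $K_2$ and $K_1K_2$ are skew-symmetric too, $\Xi$ anticommutes with all three. But an operator which anticommutes with $K_1$ and $K_2$ commutes with $K_1K_2$. So $K_1K_2\Xi=0$, and $\Xi=0$. \qed

\medskip
We use this to extend (b) to two different indices.

\begin{lemma}\label{mixed}
For $u,v,w\in W$ there is a vector $\gamma\in W$ such that $S_w\Theta_u(x)v=C(x)\gamma$ for all $x\in N$.
\end{lemma}
\pf We identify $W$ with its dual and define a tensor, quadratic in $x\in N$, by
\[
\Gamma_x(u,v,w,w')=\ip{\Theta_u(x)v}{\Theta_w(x)w'}.
\]
By (a) and (d),
\begin{equation}\label{gamma}
C(x)\Gamma_x(u,v,w,\cdot)=\|x\|^2S_w\Theta_u(x)v.
\end{equation}
Fix a unit vector $e\in N$. It suffices to show that $\chi_x=\Gamma_x-\|x\|^2\Gamma_e$ vanishes for $x$ in each three-dimensional subspace $N'\subseteq N$ containing $e$.

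By (c), $\chi_x$ vanishes when $u=v$ or $w=w'$. It also vanishes when $u=w$, because (a) and (b) give $\Theta_u(x)^T\Theta_u(x)=\|x\|^2R_u$. Thus $\chi_x\in\Lambda^4W$.

We now complexify. In orthonormal coordinates the cone $\xi^T\xi=0$ in $N'_\C$ is parametrized by
\[
\xi(s,t)=(s^2-t^2,\ i(s^2+t^2),\ 2st)=s^2\xi_0+st\,\xi_1+t^2\xi_2,
\]
where $\xi_0,\xi_1,\xi_2$ is a basis of $N'_\C$. On this cone, (\ref{gamma}) shows that all the vectors $\chi_\xi(u,v,w,\cdot)$ lie in $\ker C(\xi)$. Hence $\chi_\xi\in\Lambda^4\ker C(\xi)$.

The kernel sheaf of $C(\xi(s,t))$ is a subbundle of the trivial bundle $W_\C$ on the projective line, and every vector bundle on the projective line is a sum of line bundles \cite{Gro}. So there are homogeneous polynomial vectors $p_j(s,t)$, of degrees $d_j$, which are independent at every $(s,t)\neq0$ and span $\ker C(\xi(s,t))$ for generic $(s,t)$. No $d_j$ is zero, since a constant $p_j$ would be killed by $C(e)$. The tensor $\chi_{\xi(s,t)}$ has degree $4$. It is therefore a combination of the products $p_{j_1}\wedge\dots\wedge p_{j_4}$ whose coefficients are forms of degree $4-d_{j_1}-\dots-d_{j_4}$. Consequently only the $p_j$ of degree $1$ occur.

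Let $p_j=sa+ta'$ be one of these. Expanding $C(\xi(s,t))p_j=0$ gives
\[
C(\xi_0)a=C(\xi_2)a'=0,\qquad C(\xi_0)a'=-C(\xi_1)a,\qquad C(\xi_2)a=-C(\xi_1)a'.
\]
So for real nonzero $x\in N'$, the injective map $C(x)$ sends the plane $\C a+\C a'$ into, hence onto, the fixed space $C(\xi_1)(\C a+\C a')$. Let $W'$ consist of the real parts of the vectors in the sum of all these planes. Then $W'$ satisfies the hypothesis of Lemma \ref{three}, and $\chi_\xi\in\Lambda^4W'_\C$ on the cone.

Modulo $\Lambda^4W'$, the quadratic map $x\mapsto\chi_x$ on $N'$ is thus $\|x\|^2$ times a constant. The constant is zero since $\chi_e=0$. So $\chi_x\in\Lambda^4W'$ for all $x\in N'$. Finally fix $u,v$ and a unit vector $x\in N'$, and put $\Xi w=\chi_x(u,v,w,\cdot)\in W'$. Equation (\ref{gamma}) at $x$ and at $e$ shows that $\Xi w\in D_w$. Lemma \ref{three} gives $\Xi=0$. \qed

\medskip
Let $\T_S=\sum_{u\in W}\im S_u$. Each $S_u$ preserves $\T_S$ and vanishes on its orthogonal complement in $\T$.

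\begin{proposition}\label{clifford}
There are $r-\kappa-1$ anticommuting orthogonal skew-symmetric operators $J_1,J_2,\dots$ on $\T_S$ which commute with every $S_u$. If $L$ is Hermitian and $W$ is a complex subspace, then $\T_S$ is a complex subspace and these operators are complex linear.
\end{proposition}
\pf By a \textit{word} we mean a product $g$ of operators $S_u$, possibly empty. By the definition of $\Theta$, Lemma \ref{mixed} and induction, $gC(x)v$ has the form $C(x)v'+\sum_j\Theta_{u_j}(x)v_j$, with $v',u_j,v_j$ independent of $x$. So by (a), $C(x)^TgC(x)$ is $\|x\|^2$ times a constant matrix. Fix a unit vector $e\in N$. For all words $g,g'$ and all $v,w\in W$ we obtain
\begin{equation}\label{gram}
\ip{gC(x)v}{g'C(x)w}=\|x\|^2\ip{gC(e)v}{g'C(e)w}.
\end{equation}

Let $\mathcal M$ be the span of the vectors $gC(e)v$. Its orthogonal complement in $\T$ is invariant under each $S_u$. This complement lies in $\ker C(e)^T$, so by (d) it is also mapped into $\mathcal M$. It is therefore killed by each $S_u$. Hence $\T_S$ is spanned by the vectors $gC(e)v$ with $g$ nonempty.

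By (\ref{gram}), the rule $J(x)gC(e)v=gC(x)v$ defines an operator on $\T_S$. It is linear in $x$, commutes with every $S_u$, and satisfies $J(x)^TJ(x)=\|x\|^2I$ and $J(e)=I$. Its values on an orthonormal basis of $N\cap e^\perp$ are the required operators. Under the last hypothesis $C(x)$ and $S_u$ are complex linear, and so is $J(x)$. \qed

\subsection{Spherical pencils in many variables}

\begin{theorem}\label{rigid}
A symmetric spherical pencil of multiplicity $k$ is an arrow if $r\geq k+5$. A Hermitian one is an arrow if $r\geq2k+3$.
\end{theorem}
\pf In each case we first find orthogonal operators $\omega$ and $J$ on $\T_S$, commuting with every $S_u$, such that $\omega^2=I$ and $\omega J=-J\omega$. In the symmetric case Proposition \ref{clifford} provides four operators, and we take $\omega=J_1J_2J_3$ and $J=J_4$.

In the Hermitian case let $\zeta=iz$. For every unit $x\in N$ we have $L(x)\zeta=0$, so $\zeta\in\ker C(x)^T$. Put $\Xi_xu=\Theta_u(x)^T\zeta$. By (d), $S_u\zeta=C(x)\Xi_xu$. Thus $\Xi_xu\in D_u$, and $\Xi_x$ is skew-symmetric by Lemma \ref{key}. It follows that
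\[
W':=\im\Xi_x=\{u:S_u\zeta=0\}^\perp\qquad\text{and}\qquad C(x)W'=\{S_u\zeta:u\in W\}
\]
are independent of $x$. Lemma \ref{three} gives $S_u\zeta=0$ for all $u$. This says that $iu=Y\zeta$ lies in $W$. So $W$ and $\T$ are complex subspaces, and by Proposition \ref{clifford} we may take $\omega=iJ_1$ and $J=J_2$.

Now fix a unit vector $x\in N$ and write $C=C(x)$. Define a quadratic map $\phi:\T\to W$ by $\ip{\phi(\tau)}{u}=\ip{S_u\tau}{\tau}$. Given $\tau\in\T$, write $\tau=Cu+\eta$ with $u=C^T\tau$ and $C^T\eta=0$. By (c) and (d), $S_u\tau=Cv$ for some $v$, which then lies in $D_u$. So $\ip{S_u\tau}{\tau}=\ip vu=0$, that is,
\begin{equation}\label{syzygy}
\ip{C\phi(\tau)}{\tau}=0\qquad(\tau\in\T).
\end{equation}
Adding to $\tau$ a vector of $\T$ orthogonal to $\T_S$ does not change $\phi(\tau)$. Hence (\ref{syzygy}) implies $C\phi(\tau)\in\T_S$.

Let $\tau=\tau_++\tau_-\in\T_S$ with $\omega\tau_\pm=\pm\tau_\pm$. The map $\phi$ takes the same value at $\tau$, $\omega\tau$, $J\tau$ and $J\omega\tau$, namely $\phi(\tau_+)+\phi(\tau_-)$. By (\ref{syzygy}), the vector $C\phi(\tau_+)+C\phi(\tau_-)$ is orthogonal to $\tau_+$ and $J\tau_+$. Subtracting the case $\tau_-=0$, we see that $C\phi(\tau_-)$ is orthogonal to $\tau_+$ and $J\tau_+$ for every $\tau_+$. These vectors span $\T_S$, so $\phi(\tau_-)=0$. In the same way $\phi(\tau_+)=0$. Thus $S_u=0$ for all $u$, and $\T$ is an isotropic $\F$-subspace of codimension $k$. \qed

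\subsection{Two variables, and the first power}

Two Hermitian cases are covered neither by Example \ref{exterior} nor by Theorem \ref{rigid}. Both are elementary. The first is close to the normal form for two shape operators in \cite{CCJ}, and the second could also be derived from the classification of spaces of matrices of rank two \cite{EH}.

\begin{proposition}\label{two}
Every Hermitian spherical pencil with $r\leq2$ is an arrow.
\end{proposition}
\pf For $r=1$ this follows from the spectral theorem. For $r=2$ put $X=L_1$, $Y=L_2$,
\[
Z=\ker X+\ker Y,\qquad H=Z^\perp=\im X\cap\im Y,\qquad W_0=XZ+YZ.
\]
By (\ref{xxy}) and (\ref{xyy}), $W_0\subseteq H$. For $h\in H$ the nonnegative quadratic form $\ip{(\|x\|^2I-L(x)^2)h}{h}$ vanishes at $e_1$ and $e_2$, hence everywhere. So $L(x)^2h=\|x\|^2h$, and $XYh=-YXh\in H$. Thus $X^2,XY,YX,Y^2$ preserve $H$, and by taking adjoints they preserve $Z$. Consequently $X$ and $Y$ map $Z$ into $W_0$ and $W_0$ into $Z$.

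On $(Z\oplus W_0)^\perp$, the operators $X$ and $Y$ are anticommuting involutions, so they exchange the two eigenspaces $H_\pm$ of $iXY$. Hence $L$ has zero diagonal blocks with respect to $(Z\oplus H_-)\oplus(W_0\oplus H_+)$. The operator $X$ has rank $2k$ and is injective on the second summand, which therefore has dimension $k$. Lemma \ref{isotropic} applies. \qed

\begin{proposition}\label{one}
Let $k=1$ and $r\geq3$. A reduced Hermitian spherical pencil which is not an arrow exists only for $r=3$. There are then exactly four equivalence classes, given by
\begin{equation}\label{four}
\mat{x_3&\sqrt2\,\bar\ell\\\sqrt2\,\ell&-x_3}\quad\text{and}\quad\mat{x_3&0&\bar\ell\\0&-x_3&\ell\\\ell&\bar\ell&0},\qquad \ell=\frac{x_1\pm ix_2}{\sqrt2}.
\end{equation}
\end{proposition}
\pf Let $L_r=\operatorname{diag}(1,-1,0,\dots,0)$. For $y\perp e_r$, (\ref{xxy}) gives
\[
Y=\mat{0&a&p^*\\\bar a&0&q^*\\p&q&0},
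\]
where the scalar $a$ and the columns $p,q$ are linear in $y$. The last diagonal block of (\ref{xyy}), together with $\tr Y^2=2\|y\|^2$ and $\tr Y^3=0$, gives
\[
pp^*=qq^*,\qquad |a|^2+2\|p\|^2=\|y\|^2,\qquad\operatorname{Re}(a\,q^*p)=0.
\]
Below we freely multiply basis vectors by constants of modulus one.

If $p=0$, then $q=0$ and $|a|^2=\|y\|^2$. This forces $r=3$ and gives the first matrix in (\ref{four}). If $p\neq0$ and $q$ is a constant multiple of $p$, we may take $q=p$. Then $\operatorname{Re}a=0$, the hyperplane $(1,1,0,\dots,0)^\perp$ is isotropic, and $L$ is an arrow.

In the remaining case we use the relations $p_jq_l=p_lq_j$, which follow from $pp^*=qq^*$. If two entries of $p$ were independent linear forms, these would make $q$ a constant multiple of $p$. So $p=\ell v$ and $q=\ell'v$, where $v$ is a constant unit vector and $\ell,\ell'$ are independent linear forms with $\ell\bar\ell=\ell'\bar\ell'$. By unique factorization we may take $\ell'=\bar\ell$. Then $a\ell^2=-\bar a\bar\ell^2$, so $\bar\ell^2$ divides $a$ and $a=0$. Now $2|\ell|^2=\|y\|^2$ forces $r=3$ and gives the second matrix.

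The four pencils (\ref{four}) are spherical, and for them $\tr(L_1L_2L_3)$ takes the four values $\pm2i,\pm i$. For an arrow this trace is zero. \qed

\section{Characterization of the powers whose MDRs are all arrows}

We return to a general quadratic polynomial with $A$ negative semidefinite.

\subsection{Representations of any size}

\begin{theorem}\label{main}
Let $f(x)=x^TAx+b^Tx+1$, where $A$ is negative semidefinite of rank $r\geq1$, and let $k\geq1$.
\begin{enumerate}
\item The polynomial $f^k$ has an MHDR which is not an arrow if and only if
\[
b\in\im A,\qquad 3\leq r\leq2k+2\qquad\text{and}\qquad(r,k)\neq(4,1).
\]
\item Every MSDR of $f^k$ is an arrow if $b\notin\im A$ or $r\geq k+5$. If $b\in\im A$, there is an MSDR which is not an arrow whenever $3\leq r\leq k+1$, and also for $(r,k)=(10,6)$.
\end{enumerate}
\end{theorem}
\pf Proposition \ref{reduction} settles the case $b\notin\im A$ and reduces the other case to spherical pencils in $r$ variables. All Hermitian ones are arrows if $r\geq2k+3$, if $r\leq2$, or if $(r,k)=(4,1)$, by Theorem \ref{rigid} and Propositions \ref{two} and \ref{one}. For the other pairs, a pencil which is not an arrow is given by Example \ref{exterior} if $k\geq2$, and by (\ref{four}) if $k=1$. Part 2 follows from Theorem \ref{rigid} and Examples \ref{exterior} and \ref{ten}. \qed

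\subsection{Equivalence classes and sizes}\label{classes}

Consider the compact spectrahedron of block matrices
\[
\mathcal G_{r,k}(\F)=\big\{M=[M_{jl}]_{j,l=1}^r\succeq0:\ M_{jl}\in\F^{k\times k},\ M_{jl}+M_{lj}=2\delta_{jl}I_k\big\}.
\]
Such Gram matrices are the known parameters for orthogonal multiplications, see Toth \cite{Tot}. Theorem \ref{main} shows that they also parametrize MDRs.

\begin{corollary}\label{moduli}
Let $r\geq2k+3$ if $\F=\C$, and $r\geq k+5$ if $\F=\R$. The equivalence classes of reduced MDRs of $f^k$ are in bijection with the points of $\mathcal G_{r,k}(\F)$ modulo simultaneous unitary (orthogonal) conjugation of the blocks. The class of $M$ has size $k+\rank M$.
\end{corollary}
\pf By Theorem \ref{main} it suffices to classify arrows, and for this we use only $r>\dim_\R\F^k$. Choose coordinates with $-x^TAx=x_1^2+\dots+x_r^2$. In (\ref{arrow}) we then have $C(x)=x_1C_1+\dots+x_rC_r$, and the condition on $C$ says that $M=[C_j^*C_l]$ lies in $\mathcal G_{r,k}(\F)$. The arrow is reduced exactly when $[C_1\ \cdots\ C_r]$ has full row rank. Every $M$ has such a factor, with $\rank M$ rows, and it is unique up to a unitary (orthogonal) matrix on the left.

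For every $\tau$, the map $x\mapsto C(x)^*\tau$ from $\R^r$ to $\F^k$ has a nonzero kernel. So the first block of coordinates in (\ref{arrow}) is exactly the union of the spaces $\ker L(x)$ with $0\neq x\in\R^r$. Any equivalence between two matrices (\ref{arrow}) is therefore block diagonal, and it acts on $M$ by conjugating the blocks. \qed

\medskip
The \textit{Hurwitz number} $r*k$ is the least $t$ for which there is an identity
\[
(x_1^2+\dots+x_r^2)(y_1^2+\dots+y_k^2)=z_1^2+\dots+z_t^2
\]
with real bilinear forms $z_j(x,y)$ \cite{Sha}.

\begin{corollary}\label{hurwitz}
If $r\geq k+5$ or $b\notin\im A$, the least size of an MSDR of $f^k$ is $k+r*k$.
\end{corollary}
\pf Every MSDR is an arrow. In the coordinates used above, the condition on a real matrix $C(x)$ with $t$ rows is this identity for $z=C(x)y$. \qed

\begin{example}
Since $r*2=2\lceil r/2\rceil$ \cite{Sha}, the least size of an MSDR of $(1-x_1^2-\dots-x_r^2)^2$ is $2+2\lceil r/2\rceil$ for $r\geq7$. Some hypothesis on $r$ is needed in Corollary \ref{hurwitz}. Nine anticommuting symmetric involutions of $\R^{16}$ give an MSDR of size $16$ with $(r,k)=(9,8)$, whereas $8+9*8=24$.
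\end{example}

\begin{corollary}\label{first}
Let $r\geq3$. The equivalence classes of reduced MHDRs of $f$ itself are the following.
\begin{enumerate}
\item One class of arrows for each real skew-symmetric $r\times r$ matrix $K$ of operator norm at most $1$. Its size is $1+\rank(I+iK)$.
\item If $r=3$ and $b\in\im A$, four further classes, two of size $2$ and two of size $3$.
\end{enumerate}
\end{corollary}
\pf The proof of Corollary \ref{moduli} classifies the arrows since $r>2$. The set $\mathcal G_{r,1}(\C)$ consists of the matrices $I+iK\succeq0$, and conjugation of $1\times1$ blocks is trivial. The other classes come from Propositions \ref{reduction} and \ref{one}. \qed

\begin{remark}
The nonzero eigenvalues of $iK$ come in opposite pairs, so the sizes in part 1 are exactly the integers from $\lceil r/2\rceil+1$ to $r+1$. A remark in \cite[Section 4.2]{DP} gives this range and asserts, without proof, that no larger reduced MDR exists. Corollary \ref{first} confirms that assertion for $r\geq3$. It also shows that no smaller MDR exists for $r\geq4$.
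\end{remark}

\section{Conclusion}

We have determined exactly when a power $f^k$ of a concave quadratic has a Hermitian MDR other than a block arrow. Once the rank $r$ exceeds $2k+2$ in the Hermitian case, or $k+4$ in the symmetric case, every MDR of every size comes from a composition formula for sums of squares. In this range the equivalence classes are described by one spectrahedron, and finding the smallest symmetric MDR is the same as solving Hurwitz's problem. In the symmetric case the threshold $k+5$ is attained at $k=6$ and is within $3$ of the truth for every $k\geq2$. We have not decided for which further pairs with $k+2\leq r\leq k+4$ there is an MSDR which is not an arrow.

\begin{thebibliography}{CCJ07}

\bibitem[CCJ07]{CCJ} T.~E. Cecil, Q.-S. Chi and G.~R. Jensen. Isoparametric hypersurfaces with four principal curvatures. \textit{Ann. of Math.}, 166:1--76, 2007.

\bibitem[DP16]{DP} P.~Dey and H.~K. Pillai. A complete characterization of determinantal quadratic polynomials. arXiv:1606.05184, 2016.

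\bibitem[EH88]{EH} D.~Eisenbud and J.~Harris. Vector spaces of matrices of low rank. \textit{Adv. Math.}, 70:135--155, 1988.

\bibitem[Gro57]{Gro} A.~Grothendieck. Sur la classification des fibr\'es holomorphes sur la sph\`ere de Riemann. \textit{Amer. J. Math.}, 79:121--138, 1957.

\bibitem[Kum16]{Kum} M.~Kummer. Two results on the size of spectrahedral descriptions. \textit{SIAM J. Optim.}, 26:589--601, 2016.

\bibitem[LS26]{LS} G.~Li and K.~Shu. Bounds on the semidefinite programming complexity of the Euclidean ball. arXiv:2609.21089, 2026.

\bibitem[NR06]{NR} M.~Neal and B.~Russo. Representation of contractively complemented Hilbertian operator spaces on the Fock space. \textit{Proc. Amer. Math. Soc.}, 134:475--485, 2006.

\bibitem[NT12]{NT} T.~Netzer and A.~Thom. Polynomials with and without determinantal representations. \textit{Linear Algebra Appl.}, 437:1579--1595, 2012. Numbering as in arXiv:1008.1931.

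\bibitem[OT75]{OT} H.~Ozeki and M.~Takeuchi. On some types of isoparametric hypersurfaces in spheres I. \textit{T\^ohoku Math. J.}, 27:515--559, 1975.

\bibitem[Sha00]{Sha} D.~B. Shapiro. \textit{Compositions of Quadratic Forms}. de Gruyter, Berlin, 2000.

\bibitem[Tot87]{Tot} G.~Toth. On classification of orthogonal multiplications \`a la do Carmo--Wallach. \textit{Geom. Dedicata}, 22:251--254, 1987.

\end{thebibliography}
\end{document}
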